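# Regularization of arbitrary sets in infinite dimensional Hilbert spaces and a uniform approximate Sard theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $S$ be a nonempty subset of an infinite dimensional real Hilbert space and let $r>0$. We prove that there is a closed set, lying between $S$ and its $r$-neighborhood, which has an inner and an outer tangent ball of radius $cr$ at each boundary point. The constant $c>0$ is absolute. More generally, two disjoint nonempty closed sets are separated by a hypersurface whose tangent balls have radius proportional, at each point, to the larger of the distances to the two sets. It follows that every uniformly continuous function on such a space is a uniform limit of $C^{1,1}$ functions whose Palais-Smale values form a discrete set. No regularization of sets of this kind can commute with the isometries.

*Key words:* Hilbert spaces, regularization of sets, prox-regularity, Lasry-Lions method, Palais-Smale values.

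RÉSUMÉ. — Dans un espace de Hilbert réel de dimension infinie, on intercale entre un ensemble non vide quelconque et son $r$-voisinage un fermé possédant en tout point frontière une boule tangente intérieure et une boule tangente extérieure de rayon $cr$, où $c>0$ est une constante absolue. On en déduit que toute fonction uniformément continue sur un tel espace est limite uniforme de fonctions $C^{1,1}$ dont les valeurs de Palais-Smale forment un ensemble discret.

*Classification A.M.S.:* 41 A 65, 49 J 52, 58 E 05.

## 1. PRELIMINARIES

The method of J.-M. Lasry and P.-L. Lions [10] approximates functions on a Hilbert space by functions of class $C^{1,1}$, that is, with a Lipschitz gradient. H. Attouch and D. Azé [1] extended it to functions with infinite values, and they proposed to regularize sets by applying it to indicator functions. For a set, the counterpart of a Lipschitz gradient is the existence of tangent balls of a fixed radius on both sides of the boundary. To reach this from a $C^{1,1}$ function, one needs a level on which the gradient stays away from zero.

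Such a level need not exist. Sard's theorem fails in infinite dimensions (I. Kupka [9]). Example 4.5 below gives a closed set $S$ for which every nonnegative number is a critical value of every Lasry-Lions regularization of the indicator function. No uniformly regular neighborhood of this set, lying at bounded distance from it, can even have the symmetries of $S$.

In finite dimensions, regularizations of sets were studied by J. Benoist [3], and one-sided ball conditions were obtained in [13]. J. Cheeger and M. Gromov [6] used the quantitative Sard theorem of Y. Yomdin [16] to place, between a set and its $r$-neighborhood, a domain whose boundary has curvature at most $C(n)/r$, where $n$ is the dimension. In the separable Hilbert space, J. Eells and J. McAlpin [8] approximated continuous functions by smooth functions whose critical values have measure zero. The result closest to ours is due to D. Azagra and M. Cepedello Boiso [2]. They removed all critical points, and deduced that two disjoint closed subsets of $\ell_2$ are separated by a $C^\infty$ hypersurface. These two theorems give no uniform lower bound for the gradient and no bound for the curvature. We have not found such bounds for arbitrary sets in the literature, even in $\ell_2$ and with constants depending on the set.

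We prove that they hold, with absolute constants and at the natural local scale, in every infinite dimensional Hilbert space. The main result is Theorem 4.1. In its simplest case, it associates with two sets at distance at least $2\delta>0$ a function $u$ with values in $[0,1]$, equal to $0$ on the first set and to $1$ on the second, such that
$$\operatorname{Lip}(Du)\le \frac{K}{\delta^2},\qquad \|Du\|^2\ge \frac{u(1-u)}{K\delta^2}.$$
The separation and the regularization of arbitrary sets follow (Theorems 4.2 and 4.3). The proof uses the infinite dimension in an essential way and gives no information on $\mathbb R^n$.

Section 2 constructs one model function whose Palais-Smale values are only $0$ and $1$. Section 3 shows how a low sublevel set of this function can be removed from a prescribed region without creating an edge. Section 4 combines two such operations. Section 5 returns to functions, and gives approximations whose Palais-Smale values lie in a prescribed arithmetic or geometric progression.

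Two tools are borrowed. Cut-offs depending on the tails of a vector go back to N. Moulis [11], and the Gaussian embedding of a Hilbert space into a sphere goes back to I. J. Schoenberg [15]. The general idea that infinite dimension allows an obstruction to be pushed to infinity is familiar from [4] and [5].

Throughout, $X$ is an infinite dimensional real Hilbert space, not necessarily separable. We write $B(x,r)$ for the closed ball, $d(\cdot,S)$ for the distance to $S$, and $Df$ for the derivative or the gradient. A number $a$ is a *Palais-Smale value* of $f$ if $f(x_n)\to a$ and $Df(x_n)\to0$ for some sequence $(x_n)$. For a map $F$ with values in a Hilbert space we set
$$|F|_{x,r}=\sup_{B(x,r)}\|F\|+r\sup_{B(x,r)}\|DF\|+r^2\operatorname{Lip}\big(DF|_{B(x,r)}\big).$$
The letter $C$ denotes positive absolute constants, which may change from line to line.

A function $f$ is *$M$-weakly convex* if $f+\frac M2\|\cdot\|^2$ is convex, and *$M$-weakly concave* if $-f$ is $M$-weakly convex. As in [1],
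$$f_\lambda(x)=\inf_{p\in X}\Big\{f(p)+\frac{\|x-p\|^2}{2\lambda}\Big\},\qquad f^\mu=-(-f)_\mu .$$

PROPOSITION 1.1. — a) *If $f:X\to[0,+\infty]$ is proper and $0<\mu<\lambda$, then $f_\lambda\le (f_\lambda)^\mu\le f$, and $(f_\lambda)^\mu$ has a $\max(\mu^{-1},(\lambda-\mu)^{-1})$-Lipschitz gradient.*

b) *Let $f$ be proper, lower semicontinuous and $M$-weakly convex, and let $2\lambda M<1$. Then the infimum defining $f_\lambda(x)$ is attained at a single point $p$, one has $Df_\lambda(x)=(x-p)/\lambda$, and $Df_\lambda$ is $\lambda^{-1}$-Lipschitz.*

c) *A continuous function on an open convex set which is $M$-weakly convex and $M$-weakly concave has an $M$-Lipschitz gradient.*

d) *If $f\ge0$ has an $M$-Lipschitz gradient on $X$, then $\|Df\|^2\le 2Mf$.*

*Proof.* — Parts a) and b) are contained in [1], Theorems 4.1 and 3.4. Part c) is classical (see [10]); it is obtained by restricting the function to finite dimensional affine subspaces and mollifying. For d), evaluate $f$ at $x-Df(x)/M$. ■

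PROPOSITION 1.2. — *Let $d:X\to\mathbb R_+$ be $1$-Lipschitz. There is a function $\rho$ with a $4$-Lipschitz gradient such that $d^2/2\le\rho\le d^2$ and $\|D\rho\|^2\le8\rho$.*

*Proof.* — Take $\rho=((d^2)_{1/2})^{1/4}$, where the indices are those of Proposition 1.1 a). The lower bound follows from $d(x)^2\le 2d(p)^2+2\|x-p\|^2$. ■

## 2. THE MODEL CASE

Let $\Gamma$ be the Hilbert dimension of $X$, identified with the set of smaller ordinals. Fix an orthonormal basis $(e_i)_{i\in\Gamma}$, and split $\Gamma$ into two sets $\Gamma_0,\Gamma_1$ of cardinality $\Gamma$. In the separable case one may take the even and the odd integers. For $x=\sum x_ie_i$ put
$$t_i(x)=\sum_{j>i}x_j^2,\qquad I_i(x)=[\,t_i(x),\,t_i(x)+x_i^2\,).$$
One has $\inf_i t_i(x)=0$. The intervals $I_i(x)$ are disjoint, and they move to the left as $i$ increases. They lie in $[0,\|x\|^2)$ and their lengths add up to $\|x\|^2$, so they cover this interval up to a null set.

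We call a map $F$ from $X$ to a Hilbert space *tame* if $(x,s)\mapsto F(sx)$ is $C^\infty$ on $X\times(1/2,2)$ and its derivative of each order $n\ge0$ is bounded by a constant depending only on $n$.

If a net of maps satisfies such bounds uniformly and converges pointwise, then its limit is tame and the directional derivatives converge. Indeed, these derivatives are uniformly approximated by difference quotients, and Taylor's inequalities pass to the limit. By polarization, it is enough to check the bounds along lines.

Fix a nonincreasing $C^\infty$ function $w$ on $\mathbb R$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[2,\infty)$, with $\int_0^\infty w=1$. The model function is
$$q(x)=\sum_{i\in\Gamma_1}\int_{I_i(x)}w(t)\,dt .$$
It measures what proportion of the last part of the mass of $x$ is carried by $\Gamma_1$.

PROPOSITION 2.1. — *The function $q:X\to[0,1]$ has the following properties.*

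a) *It is tame.*

b) $\|Dq\|\ge q(1-q)/\sqrt2$.

c) *If $t_k(x)\le1/2$, then*
$$q(x)\ge\sum_{j>k,\ j\in\Gamma_1}x_j^2\qquad\text{and}\qquad 1-q(x)\ge\sum_{j>k,\ j\in\Gamma_0}x_j^2 .$$

*Proof.* — a) Let $W$ be a primitive of $w$. The term of index $i$ in $q(sx)$ is $W(s^2(t_i+x_i^2))-W(s^2t_i)$. Take a direction $(v,s')$ with $\|v\|\le1$ and $|s'|\le1$, and let $n\ge1$.

For an orthogonal projection $\Pi$, the $n$-th derivative of $W(s^2\|\Pi x\|^2)$ in this direction is a fixed smooth function of $s$, $s'$ and the triple
$$\big(\|\Pi x\|^2,\ \langle \Pi x,v\rangle,\ \|\Pi v\|^2\big).$$
This function vanishes when $\|\Pi x\|^2\ge8$. It is bounded and Lipschitz when the triple lies in $[0,8]\times[-3,3]\times[0,1]$. Apply this to the projections on the indices $\ge i$ and on the indices $>i$. The $n$-th derivative of the term of index $i$ is then:

- zero if $t_i\ge8$;
- at most $C_n(x_i^2+|x_iv_i|+v_i^2)$ in absolute value if $t_i+x_i^2\le8$;
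- at most $C_n$ in absolute value in the remaining case, which concerns at most one index.

Hence the finite partial sums satisfy uniform bounds, and $q$ is tame.

b) Fix $x$. Let $\pi$ be the characteristic function of $\bigcup_{i\in\Gamma_1}I_i(x)$, and let $\nu$ be the probability measure $-w'(s)\,ds$ on $[0,2]$. Termwise differentiation gives
$$\partial_jq(x)=2x_j\Big(\mathbf 1_{\Gamma_1}(j)\,w(t_j+x_j^2)+\sum_{i<j,\ i\in\Gamma_1}\int_{I_i}w'\Big).$$
For every $t\in I_j$, the quantity in parentheses equals
$$k(t):=\pi(t)w(t)+\int_t^\infty \pi w'=\int_{[t,\infty)}(\pi(t)-\pi(s))\,d\nu(s).$$
The function $k$ vanishes for $t\ge\min(2,\|x\|^2)$. Therefore
$$\|Dq(x)\|^2=4\int_0^2k^2\ge2\Big(\int_0^2|k|\Big)^2 .$$

Put $a_1(s)=\int_0^s\pi$ and $a_0(s)=s-a_1(s)$. These functions are nondecreasing and at most $2$ on $[0,2]$. By Fubini's theorem, $\int a_1\,d\nu=q(x)$ and $\int a_0\,d\nu=1-q(x)$. For fixed $t$, the difference $\pi(t)-\pi(s)$ does not change sign. Hence
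$$\int_0^2|k|=\int\!\!\int_0^s|\pi(t)-\pi(s)|\,dt\,d\nu(s)\ge\int\min(a_0,a_1)\,d\nu\ge\frac12\int a_0a_1\,d\nu\ge\frac{q(x)(1-q(x))}2 .$$
The last step is Chebyshev's inequality for two nondecreasing functions.

c) The intervals $I_j(x)$ with $j>k$ lie in $[0,1/2]$, where $w=1$. ■

We shall need to select, in a uniformly smooth way, directions located far in the tail of $x$.

PROPOSITION 2.2. — *There is a tame map $T:X\to X$ such that $\|T(x)\|=1$ for all $x$, and $\langle T(x),e_i\rangle=0$ whenever $t_i(x)>1/16$.*

*Proof.* — Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/32]$ and to $0$ on $[1/16,\infty)$, and let $b(t)=t/\sqrt{1+t^2}$. Define $R(x)$ by its coordinates
$$R_0(x)=\chi(t_0(x)),\qquad R_i(x)=\chi(t_i(x))\,b(x_i)\quad(i>0).$$
For $s\in(1/2,2)$, the function $\chi(s^2t_i(x))$ and its derivatives are bounded uniformly in $i$, and they vanish unless $t_i(x)\le1/4$. All partial derivatives of $(t,s)\mapsto b(st)$ are bounded, and those taken only with respect to $s$ are $O(\min(|t|,1))$.

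Thus, for $i>0$, the $n$-th derivative of $R_i(sx)$ in a direction $(v,s')$ as above is at most
$$C_n\,\mathbf 1_{\{t_i(x)\le1/4\}}\big(\min(|x_i|,1)+|v_i|\big)$$
in absolute value. At most one interval $I_i(x)$ contains $1/4$, so $\sum_{t_i\le1/4}\min(x_i^2,1)\le5/4$. The finite truncations of $R$ therefore satisfy uniform bounds, and $R$ is tame.

If $t_0(x)\le1/32$, then $R_0(x)=1$. Otherwise the indices with $t_i(x)\le1/32$ are nonzero, and their intervals cover almost all of $[0,1/32]$. The sum $m$ of the corresponding $x_i^2$ is then at least $1/32$, and $\|R(x)\|^2\ge m/(1+m)\ge1/33$. We take $T=R/\|R\|$. ■

Finally, let $\mathcal F=\bigoplus_{n\ge0}X^{\otimes n}$, with Hilbert tensor products, and put $\varphi(x)=e^{-\|x\|^2/2}\big(x^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$. The map $\varphi$ is smooth and
$$\langle\varphi(x),\varphi(y)\rangle=e^{-\|x-y\|^2/2}.\tag{1}$$
Since this kernel is translation invariant, the norm of each derivative of $\varphi$ is constant.

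The space $\mathcal K=\ell_2(\mathbb Z;\mathcal F)$ has Hilbert dimension $\Gamma$. Split $\Gamma_1$ into sets of cardinality $\Gamma$ indexed by $i\in\Gamma$, and delete from the $i$-th set its elements $\le i$. This does not change its cardinality. We obtain a linear isometric embedding $J:X\otimes\mathcal K\to X$ such that
$$J(e_i\otimes\mathcal K)\subset\overline{\operatorname{span}}\{e_j:\ j>i,\ j\in\Gamma_1\}\qquad(i\in\Gamma).\tag{2}$$

## 3. THE ONE-SIDED CASE

For small $\tau$, the set $\{q\le3\tau\}$ is uniformly regular by Proposition 2.1 b). By c), it is thin in infinitely many directions. Given a slowly varying function $\ell$, we want to keep this set where $\ell=1$ and to remove it where $\ell=0$.

Cutting it would create an edge. Instead, we displace it in its thin directions by a vector which oscillates faster and faster as $\ell$ tends to $0$. Along the displaced set, the edge is then infinitely far away. We carry this out at a variable scale $\varepsilon$.

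DEFINITION 3.1. — Let $0<\eta\le1/100$. An *$\eta$-gauge* is an $\eta$-Lipschitz function $\varepsilon:X\to\mathbb R_+$, differentiable on $O=\{\varepsilon>0\}$, such that for each $x\in O$ the gradient $D\varepsilon$ is $\eta/\varepsilon(x)$-Lipschitz on
$$V_x=B(x,2\varepsilon(x))\subset O.$$
A differentiable function $\ell:O\to[0,1]$ is *$\eta$-slow* if, for each $x\in O$, its gradient is bounded by $\eta/\varepsilon(x)$ and is $\eta/\varepsilon(x)^2$-Lipschitz on $V_x$.

Fix such functions $\varepsilon$ and $\ell$, and a number $\tau$ with $\eta\le\tau\le1/100$. In this section the constants $C$ do not depend on $\tau$ or $\eta$.

Let $\theta\ge0$ be a fixed smooth function supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\theta(2^jt)^2=1$ for $t>0$. Let $k_j=2^jk_0$, where $k_0>0$ is arbitrary. For $p\in U:=\{p\in O:\ell(p)>0\}$, define the unit vector
$$\Phi(p)=\big(\theta(k_j\varepsilon(p)\ell(p))\,\varphi(k_jp)\big)_{j\in\mathbb Z}\in\mathcal K,$$
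and set
$$Y(p)=\frac{\varepsilon(p)(1-\ell(p))}{20}\,J\Big(T\Big(\frac p{\varepsilon(p)}\Big)\otimes\Phi(p)\Big),\qquad\sigma(p)=p+Y(p).$$
Next put
$$Q(p)=\varepsilon(p)^2\Big(q\Big(\frac p{\varepsilon(p)}\Big)-\tau\Big),\qquad h=Q-2\tau\varepsilon^2,\qquad\psi=\max\Big(Q,\frac Q\ell\Big)-2\tau\varepsilon^2 .$$
The functions $Q$ and $h$ are defined on $O$, and $\psi$ is defined on $U$. One has $\psi\ge h\ge-3\tau\varepsilon^2$. The regularized function is the envelope
$$g(x)=\min\Big(\varepsilon(x)^2,\ \inf_{p\in U}E(x,p)\Big),\qquad E(x,p)=\psi(p)+\frac{\|x-\sigma(p)\|^2}{2\lambda},\tag{3}$$
where $x\in O$ and $\lambda$ is an absolute constant chosen below.

We study $g$ near a point $x_0\in O$. For $a>0$, replacing $\varepsilon$, $\ell$, $k_0$ by $\varepsilon(a\,\cdot)/a$, $\ell(a\,\cdot)$, $ak_0$ preserves the hypotheses and replaces $g$ by $g(a\,\cdot)/a^2$. **In Lemmas 3.2 to 3.5 we therefore assume that $\varepsilon(x_0)=1$**, and we write $V=B(x_0,2)$.

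If $F$ is tame, then $F(sp)-F(p)=(s-1)H(p,s)$, where $H$ and its derivatives are bounded. Taking $s=1/\varepsilon(p)$, we obtain
$$|\varepsilon-1|_{x_0,2}+|Q-(q-\tau)|_{x_0,2}+|h-(q-3\tau)|_{x_0,2}+|T(\cdot/\varepsilon)-T|_{x_0,2}\le C\eta.\tag{4}$$
In particular there is an absolute constant $M\ge1$ such that $Dq$ is $M$-Lipschitz on $X$ and $Dh$ is $M$-Lipschitz on $V$. We fix $\lambda=1/(100M)$.

LEMMA 3.2. — a) *If $x\in B(x_0,1/4)$, $p\in U$ and $\|p-x_0\|\ge1$, then $E(x,p)>2$. The function $g$ is bounded by $C$ and $C$-Lipschitz on $B(x_0,1/4)$. If $\ell=0$ on $V$, then $g(x_0)=1$.*

b) *If $\ell=1$ on $V$, then $g$ has a $\lambda^{-1}$-Lipschitz gradient on $B(x_0,1/8)$, and at the point $x_0$*
$$\frac q2-3\tau-C\eta\le g\le q-3\tau,\qquad\|Dg-Dq\|\le\frac13\|Dq\|+C\eta .$$

*Proof.* — a) Let $t=\|p-x_0\|\ge1$. Then $\varepsilon(p)\le2t$ and $\|Y(p)\|\le t/10$, so $\|x-\sigma(p)\|\ge t/2$. Hence
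$$E(x,p)\ge t^2\Big(\frac1{8\lambda}-12\tau\Big)>2>\varepsilon(x)^2.$$
Only the points $p\in U\cap B(x_0,1)$ thus matter in (3). For these points, $E(\cdot,p)$ is at least $-4\tau$ and is $C$-Lipschitz on $B(x_0,1/4)$. The other assertions follow.

b) Here $\sigma(p)=p$ and $\psi=h\le\varepsilon^2$ on $V$. Let $f$ be equal to $h$ on $B(x_0,1)$ and to $+\infty$ elsewhere. Then $g=f_\lambda$ on $B(x_0,1/4)$, and Proposition 1.1 b) applies.

By a), the minimizer $p$ associated with $x_0$ is interior to $B(x_0,1)$. Hence $Dg(x_0)=(x_0-p)/\lambda=Dh(p)$. At $x_0$ this gives $\|Dg-Dh\|\le\lambda M\|Dg\|$, and so $\|Dg-Dh\|\le\|Dh\|/3$. Taylor's inequality for $h$ gives $h-\lambda\|Dh\|^2\le g\le h$ at $x_0$. We conclude by (4) and by $\lambda\|Dq\|^2\le2\lambda Mq\le q/2$. ■

The next lemma says that $\ell(p)$ is the natural unit of length for $\sigma$ near $p$.

LEMMA 3.3. — *Let $p,p'\in U\cap B(x_0,1)$.*

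a) *The ball $B(p,\ell(p))$ lies in $U\cap V$, and $|\ell-\ell(p)|\le\eta\,\ell(p)$ on it. On this ball, $\sigma$ is $C/\ell(p)$-Lipschitz and $D\sigma$ is $C/\ell(p)^2$-Lipschitz.*

b) $\min\big(1,\|p-p'\|/\ell(p)\big)\le C\big(\|p-p'\|+\|Y(p)-Y(p')\|\big)$.

*Proof.* — a) The first assertion follows from $\ell\le1$ and from $\|D\ell\|\le\eta$ on $V$. On the ball, only the indices $j$ with $1/4\le k_j\ell(p)\le4$ contribute to $\Phi$, and there are at most five of them. For each one,
$$|\theta(k_j\varepsilon\ell)|_{p,\ell(p)}+|\varphi(k_j\,\cdot)|_{p,\ell(p)}\le C.$$
With (4) and the product rule, this gives $|Y|_{p,\ell(p)}\le C$.

b) This is clear if $\ell(p)\ge1/2$. Otherwise $\ell(p')\le3/4$. Write $Y(p)=bZ$ and $Y(p')=b'Z'$, where $Z,Z'$ are unit vectors and $b,b'\ge1/100$. Let $\xi=\|p-p'\|/\ell(p)$.

Every index contributing to $\Phi(p)$ satisfies $k_j\ge1/(4\ell(p))$. By (1) and the Cauchy-Schwarz inequality,
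$$0\le\langle\Phi(p),\Phi(p')\rangle\le e^{-\xi^2/32}.$$
Since $T$ takes its values in the unit sphere, $\langle Z,Z'\rangle\le e^{-\xi^2/32}$. Therefore
$$\|Y(p)-Y(p')\|^2\ge2bb'\big(1-e^{-\xi^2/32}\big)\ge\min(1,\xi)^2/C.\qquad■$$

The map $\sigma$ need not be an immersion. We now show that the convexity of $q$ in the thin directions makes up for this.

LEMMA 3.4. — *There is an absolute choice of $\tau$, and an absolute $r_0>0$, with the following property. If $\eta\le\tau$ and $g(x_0)\le\tau$, then on $B(x_0,r_0)$ the function $g$ equals $\inf_pE(\cdot,p)$ and has a $\lambda^{-1}$-Lipschitz gradient.*

*Proof.* — We shall impose finitely many absolute smallness conditions on $\tau$. Call a pair $(x,p)\in B(x_0,\sqrt\tau)\times U$ *active* if $E(x,p)<2\tau$. For such a pair, Lemma 3.2 gives $p\in B(x_0,1)$. The definition of $E$ and (4) give
$$Q(p)\le5\tau\,\ell(p),\qquad q(p)\le C\tau,\qquad\|x-\sigma(p)\|\le C\sqrt\tau.\tag{5}$$
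Let $(x,p)$ and $(x',p')$ be active. Denote the midpoints by $\bar x$ and $\bar p$, and put
$$z=x-\sigma(p),\quad z'=x'-\sigma(p'),\quad v=p-p',\quad\xi=\|v\|/\ell(p).$$

*Step 1: the points $p$ and $p'$ are close at the scale $\ell(p)$.* We have
$$\|\sigma(p)-\sigma(p')\|\le\|x-x'\|+\|z-z'\|\le C\sqrt\tau.$$
Hence $\|v\|\le C\sqrt\tau+(1+\eta)/10\le1/8$ if $\tau$ is small.

Let $k$ be the smallest index with $\min(t_k(p),t_k(p'))\le1/9$. Let $P$ be the orthogonal projection on the closed span of $\{e_j:j>k,\ j\in\Gamma_1\}$. By Proposition 2.2, the coordinates of index $i<k$ of $T(p/\varepsilon(p))$ and of $T(p'/\varepsilon(p'))$ vanish. By (2), both $Y(p)$ and $Y(p')$ lie in the range of $P$.

If $y$ is within distance $1/8$ of the segment $[p,p']$, then $t_k(y)\le(1/3+1/4)^2<1/2$. Proposition 2.1 c) gives
$$q(y)\ge\|Py\|^2\qquad\text{whenever }d(y,[p,p'])\le1/8.\tag{6}$$
In particular $\|Pv\|\le C\sqrt\tau$, by (5). Moreover,
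$$Y(p)-Y(p')=P(\sigma(p)-\sigma(p'))-Pv,\qquad v=\sigma(p)-\sigma(p')-(Y(p)-Y(p')).$$
Lemma 3.3 b) now gives $\min(1,\xi)\le C\sqrt\tau$. If $\tau$ is small, we conclude that $\xi<1$ and
$$\xi\le C\big(\|x-x'\|+\|z-z'\|+\|Pv\|\big)\le C\sqrt\tau.\tag{7}$$
Thus $[p,p']$ lies in the ball of Lemma 3.3 a).

*Step 2: a convexity estimate for $\psi$.* Let $y\in[p,p']$. Since $\|v\|\le\xi$, (5) and (7) give
$$q(y)\le\max(q(p),q(p'))+M\|v\|^2\le C\tau.$$
The function $N=q-\|P\cdot\|^2$ has a bounded third derivative, and it is nonnegative on $B(y,1/8)$ by (6). For a unit vector $e$ and $t=\tau^{1/3}\le1/8$, we therefore have
$$0\le N(y+te)+N(y-te)\le C\tau+t^2D^2N(y)(e,e).$$
It follows that $D^2q(y)(v,v)\ge2\|Pv\|^2-C\tau^{1/3}\|v\|^2$.

Parametrize $[p,p']$ affinely by $[0,1]$, and denote derivatives along it by dots. The first derivatives below are Lipschitz, and the second derivatives exist almost everywhere. By (4) and $\eta\le\tau$,
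$$\ddot Q\ge2\|Pv\|^2-C\tau^{1/3}\|v\|^2,\qquad|\dot Q|\le C\|v\|,\qquad|\dot\ell|\le\eta\|v\|,\qquad|\ddot\ell|\le\eta\|v\|^2.$$
Suppose that $Q(\bar p)>0$. Since $Q(p)\le5\tau\ell(p)$ and $\|v\|\le\ell(p)$, we then have $|Q|\le C\ell(p)$ on the whole segment. Using $\ell\le1$, we obtain
$$\frac{d^2}{dt^2}\frac Q\ell=\frac{\ddot Q}\ell-\frac{2\dot Q\dot\ell}{\ell^2}-\frac{Q\ddot\ell}{\ell^2}+\frac{2Q\dot\ell^2}{\ell^3}\ge2\|Pv\|^2-C\tau^{1/3}\xi^2 .$$
If instead $Q(\bar p)\le0$, the maximum defining $\psi(\bar p)$ is attained by $Q$, whose second derivative satisfies the same lower bound.

In either case, apply the midpoint inequality to the branch which attains the maximum at $\bar p$, and bound that branch by the maximum at $p$ and $p'$. The term $2\tau\varepsilon^2$ contributes at most $C\eta\|v\|^2$. Hence
$$\psi(\bar p)\le\frac{\psi(p)+\psi(p')}2-\frac14\|Pv\|^2+C\tau^{1/3}\xi^2.\tag{8}$$

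*Step 3: conclusion.* By Lemma 3.3 a), the vector $\bar x-\sigma(\bar p)$ differs from $(z+z')/2$ by at most $C\xi^2$. By (5) and (7),
$$\|\bar x-\sigma(\bar p)\|^2\le\frac{\|z\|^2+\|z'\|^2}2-\frac14\|z-z'\|^2+C\sqrt\tau\,\xi^2 .$$
Divide by $2\lambda$, add (8), and use the first inequality in (7). This yields
$$\begin{aligned}E(\bar x,\bar p)\le{}&\frac{E(x,p)+E(x',p')}2-\frac14\big(\|Pv\|^2+\|z-z'\|^2\big)\\&+C\tau^{1/3}\big(\|x-x'\|^2+\|z-z'\|^2+\|Pv\|^2\big).\end{aligned}$$
We fix $\tau$ so small that, in addition, the last coefficient $C\tau^{1/3}$ is at most $1/4$.

By Lemma 3.2 a), there is an absolute $r_0\le\sqrt\tau/2$ such that $g<2\tau$ on $B(x_0,2r_0)$. On this ball $g=\inf_pE(\cdot,p)$, so $g$ is $\lambda^{-1}$-weakly concave. Taking infima over active pairs gives
$$g(\bar x)\le\frac{g(x)+g(x')}2+\frac14\|x-x'\|^2\qquad(x,x'\in B(x_0,2r_0)).$$
Since $g$ is continuous, it is $2$-weakly convex there. Proposition 1.1 c) ends the proof. ■

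From now on $\tau$ is fixed.

LEMMA 3.5. — *There is an absolute $m_1>0$ such that, if $\eta$ is smaller than an absolute constant and $|g(x_0)|\le\tau$, then $\|Dg(x_0)\|\ge m_1$.*

*Proof.* — Choose $p_n\in U$ with $E(x_0,p_n)\to g(x_0)$, and put $z_n=x_0-\sigma(p_n)$. The functions $E(\cdot,p_n)-g$ are nonnegative on $B(x_0,r_0)$, have uniformly Lipschitz gradients there, and tend to $0$ at $x_0$. Their gradients at $x_0$ therefore tend to $0$. In other words, $z_n/\lambda\to Dg(x_0)$.

Suppose that $\|Dg(x_0)\|<m_1$, where $m_1\le\tau$ is to be chosen. Let $p=p_n$ with $n$ large. Then $(x_0,p)$ is active and $\|z_n\|\le\lambda m_1$. Hence $\psi(p)\ge-\tau-\lambda m_1^2/2\ge-5\tau/4$. It follows that $Q(p)>0$, and that the function $\Psi=Q/\ell$ satisfies
$$\tau/2\le\Psi(p)\le5\tau.$$
If $\eta$ is small, (4) gives $\tau/2\le q(p)\le1/2$. Then $\|Dq(p)\|\ge\tau/6$ by Proposition 2.1 b). Since $\ell D\Psi=DQ-\Psi D\ell$, we get, for small $\eta$,
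$$\ell(p)\|D\Psi(p)\|\ge\tau/6-C\eta\ge\tau/8 .$$
Moreover $|Q|\le C\ell(p)$ on $B(p,\ell(p))$, so $|\Psi|_{p,\ell(p)}\le C$.

Let $p^t=p-t\,\ell(p)D\Psi(p)/\|D\Psi(p)\|$. If $t>0$ is a sufficiently small absolute multiple of $\tau$, then
$$0\le\Psi(p^t)\le\Psi(p)-\tau t/8+Ct^2,\qquad\|\sigma(p^t)-\sigma(p)\|\le Ct .$$
Thus $\psi=\Psi-2\tau\varepsilon^2$ at both $p$ and $p^t$, and
$$E(x_0,p^t)\le E(x_0,p)-t\big(\tau/8-C\eta-Cm_1-Ct\big).$$
Fix $m_1$, $t$ and the bound on $\eta$ so small that the last parenthesis is at least $\tau/16$. Then $g(x_0)\le E(x_0,p_n)-\tau t/16$ for all large $n$, which is a contradiction. ■

We now drop the normalization and collect these facts.

THEOREM 3.6. — *There are absolute constants $\tau,m,\eta_0\in(0,1/100]$ with the following property. Let $\eta\le\eta_0$, let $\varepsilon$ be an $\eta$-gauge and let $\ell$ be $\eta$-slow. There is a continuous function $\gamma:O\to\mathbb R$ such that, for each $x\in O$:*

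a) *If $\ell=0$ on $V_x$, then $\gamma(x)=1$.*

b) *If $|\gamma(x)|\le\tau$, then $|\gamma|_{x,m\varepsilon(x)}\le1/m$ and $\varepsilon(x)\|D\gamma(x)\|\ge m$.*

c) *If $\ell=1$ on $V_x$, then $|\gamma|_{x,m\varepsilon(x)}\le1/m$ and, with $y=x/\varepsilon(x)$,*
$$\frac{q(y)}2-4\tau\le\gamma(x)\le q(y)-3\tau,\qquad\|\varepsilon(x)D\gamma(x)-Dq(y)\|\le\frac13\|Dq(y)\|+\frac\tau{24}.$$

*The same statement holds with $1-q$ in place of $q$.*

*Proof.* — Take $\gamma=g/\varepsilon^2$. When $\varepsilon(x_0)=1$, one has $\gamma(x_0)=g(x_0)$. If moreover $g$ is differentiable at $x_0$, then $\|D\gamma(x_0)-Dg(x_0)\|\le C\eta$. The assertions follow from (4) and Lemmas 3.2, 3.4 and 3.5, provided $m$ and $\eta_0$ are small.

We used only the properties of $q$ listed in Proposition 2.1. They also hold for $1-q$, once $\Gamma_1$ is replaced by $\Gamma_0$ in (2) and in the definition of $P$. ■

## 4. THE GENERAL CASE

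We pass from the whole space to the empty set in three stages. A thin hole is created by Theorem 3.6 applied to $1-q$. This hole grows through the regular levels of $q$. The thin set which remains is removed by Theorem 3.6 applied to $q$.

THEOREM 4.1. — *There is an absolute constant $K\ge2$ with the following property. Let $A_0,A_1$ be nonempty subsets of an infinite dimensional real Hilbert space $X$. Let $\delta:X\to\mathbb R_+$ be a $1$-Lipschitz function such that*
$$\delta\le\max\big(d(\cdot,A_0),d(\cdot,A_1)\big),$$
*and let $O=\{\delta>0\}$. There is a differentiable function $u:O\to[0,1]$ such that:*

a) *$u=0$ on $A_0\cap O$ and $u=1$ on $A_1\cap O$;*

b) *for each $x\in O$, the gradient $Du$ is $K/\delta(x)^2$-Lipschitz on $B(x,\delta(x)/2)$;*

c) $\|Du\|^2\ge\dfrac{u(1-u)}{K\delta^2}$ *on $O$.*

*Proof.* — Let $\rho,\rho_0,\rho_1$ be given by Proposition 1.2 for the functions $\delta$, $d(\cdot,A_0)$, $d(\cdot,A_1)$. For a small constant $\kappa>0$, put
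$$\varepsilon=\kappa\sqrt\rho\quad\text{on }X,\qquad\beta=\frac{\rho_0}{\rho_0+\rho_1}\quad\text{on }O.$$
Then $\kappa\delta/\sqrt2\le\varepsilon\le\kappa\delta$ and $\rho_0+\rho_1\ge\delta^2/2$. Also $\beta=0$ on $A_0\cap O$ and $\beta=1$ on $A_1\cap O$. For $x\in O$, the bounds of Proposition 1.2 give, on $B(x,\delta(x)/2)$,
$$\|D\varepsilon\|\le C\kappa,\quad\operatorname{Lip}(D\varepsilon)\le\frac{C\kappa}{\delta(x)},\quad\|D\beta\|\le\frac C{\delta(x)},\quad\operatorname{Lip}(D\beta)\le\frac C{\delta(x)^2}.$$

Let $\zeta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\alpha_k=\zeta(7\beta-2k+1)$ for $k=1,2,3$. Thus $\alpha_k=0$ where $\beta\le(2k-1)/7$, and $\alpha_k=1$ where $\beta\ge2k/7$.

Let $\eta=\min(\eta_0,\tau/48)$. We fix an absolute $\kappa\le1/4$ so small that $\varepsilon$ is an $\eta$-gauge, the functions $\alpha_k$ are $\eta$-slow, and
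$$|\beta-\beta(x)|<1/14\quad\text{on }V_x\qquad(x\in O).\tag{9}$$
Let $\gamma$ be given by Theorem 3.6 for $q$ and $\ell=1-\alpha_3$. Let $\gamma'$ be given by the same theorem for $1-q$ and $\ell=\alpha_1$. Define the continuous function
$$G=\alpha_2\gamma-(1-\alpha_2)\gamma'.$$
By (9) and Theorem 3.6 a), $G=-1$ on $A_0\cap O$ and $G=1$ on $A_1\cap O$. We claim that
$$|G(x)|\le\tau\quad\Longrightarrow\quad|G|_{x,m\varepsilon(x)}\le C\ \text{ and }\ \varepsilon(x)\|DG(x)\|\ge\min(m,\tau/4).\tag{10}$$

If $\beta(x)\le5/14$, then $G=-\gamma'$ on $V_x$. If $\beta(x)\ge9/14$, then $G=\gamma$ on $V_x$. In both cases (10) follows from Theorem 3.6 b).

In the remaining case, $\alpha_1=1$ and $\alpha_3=0$ on $V_x$. Theorem 3.6 c) then applies to both $\gamma$ and $\gamma'$, and gives the first bound in (10). Let $y=x/\varepsilon(x)$. If $q(y)\le\tau$, then $\gamma(x)\le-2\tau$ and $\gamma'(x)\ge2\tau$, so $G(x)\le-2\tau$. Similarly, $q(y)\ge1-\tau$ implies $G(x)\ge2\tau$. Hence $\tau<q(y)<1-\tau$, and $\|Dq(y)\|\ge\tau/2$ by Proposition 2.1 b). At the point $x$,
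$$\varepsilon DG=\alpha_2\,\varepsilon D\gamma+(1-\alpha_2)(-\varepsilon D\gamma')+(\gamma+\gamma')\,\varepsilon D\alpha_2 .$$
The vectors $\varepsilon D\gamma$ and $-\varepsilon D\gamma'$ are both within $\|Dq(y)\|/3+\tau/24$ of $Dq(y)$, and the last term has norm at most $2\eta$. Therefore
$$\varepsilon\|DG\|\ge\frac\tau3-\frac\tau{24}-2\eta\ge\frac\tau4 .$$
This proves (10).

Let $\Lambda(t)=(1+\sin(\pi t/2))/2$ on $[-1,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^{1,1}$ and satisfies $\Lambda'^2=\frac{\pi^2}4\Lambda(1-\Lambda)$. Put $u=\Lambda(G/\tau)$. Then a) holds, and c) follows from (10).

Near a point where $|G|>\tau$, the function $u$ is constant. Near any other point $x$, (10) shows that $Du$ is $C/\delta(x)^2$-Lipschitz. Since $\delta\ge\delta(x)/2$ on the convex set $B(x,\delta(x)/2)$, b) follows. ■

In the next two statements, $c=1/(4K^{3/2})$.

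THEOREM 4.2. — Separation: *Let $A_0,A_1$ be disjoint nonempty closed subsets of an infinite dimensional real Hilbert space $X$, and let $\delta=\max(d(\cdot,A_0),d(\cdot,A_1))$. Then $X$ is the disjoint union of two open sets $O_0\supset A_0$, $O_1\supset A_1$ and of their common boundary $\Sigma$, which is a hypersurface with a locally Lipschitz unit normal $n$. For every $x\in\Sigma$, the open balls of radius $c\,\delta(x)$ centered at $x-c\,\delta(x)n(x)$ and at $x+c\,\delta(x)n(x)$ lie in $O_0$ and in $O_1$ respectively.*

*Proof.* — We argue with any everywhere positive $\delta$ allowed in Theorem 4.1, and we obtain the radius $R=2c\,\delta(x)$. Let
$$O_0=\{u<1/2\},\qquad O_1=\{u>1/2\},\qquad\Sigma=\{u=1/2\}.$$
For $x\in\Sigma$ one has $\|Du(x)\|\ge1/(2\sqrt K\delta(x))$. Put $n=Du/\|Du\|$ on $\Sigma$.

A point $y$ belongs to the open ball of radius $R$ centered at $x+Rn(x)$ exactly when $\langle n(x),y-x\rangle>\|y-x\|^2/(2R)$. In that case $\|y-x\|<2R\le\delta(x)/2$, and Theorem 4.1 b) gives
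$$u(y)-\frac12>\Big(\frac{\|Du(x)\|}{2R}-\frac K{2\delta(x)^2}\Big)\|y-x\|^2\ge0 .$$
The other ball is treated in the same way. ■

THEOREM 4.3. — Regularization: *Let $S$ be a nonempty subset of an infinite dimensional real Hilbert space $X$ and let $r>0$. There is a closed set $\Omega$ with*
$$S\subset\Omega\subset\{x\in X:\ d(x,S)<r\}$$
*whose boundary is either empty or a $C^{1,1}$ hypersurface. At each point of $\partial\Omega$, one of the two open tangent balls of radius $cr$ lies in $\Omega$ and the other lies in $X\setminus\Omega$.*

*Proof.* — Let $A_1=\{d(\cdot,S)\ge r\}$. If $A_1$ is empty, take $\Omega=X$. Otherwise apply the preceding proof with $A_0=S$ and the constant function $\delta=r/2$, and take $\Omega=\{u\le1/2\}$. ■

*Remark 4.4.* — a) The set $\Omega$ is uniformly $cr$-prox-regular in the sense of [7], [14]. By those papers, every point at distance less than $cr$ from $\Omega$ has a unique nearest point in $\Omega$, and the projection is $2$-Lipschitz on $\{d(\cdot,\Omega)<cr/2\}$. Thus every nonempty closed subset of $X$ is a Hausdorff limit of uniformly prox-regular sets containing it.

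b) The order of the radius cannot be improved, as $S=\{0\}$ shows. We have not tried to compute $c$.

*Example 4.5.* — The construction depends on an ordered basis, and some loss of symmetry is unavoidable. Identify a closed subspace of $X$ with $L^2(\mathbb R)$, and let $S$ be the closed set of its integer valued elements. For $t\ge0$ put $x_t=\frac12\mathbf 1_{[0,t]}$. This is a continuous path starting in $S$, and $d(x_t,S)=\sqrt t/2$. Each point reflection $x\mapsto2x_t-x$ preserves $S$.

a) Let $f$ be the indicator function of $S$ and let $F=(f_\lambda)^\mu$, with $0<\mu<\lambda$. The function $F$ is invariant under these reflections, so $DF(x_t)=0$ for every $t$. Since $F(x_0)=0$ and $F(x_t)\ge t/(8\lambda)$, every nonnegative number is a critical value of $F$.

b) Let $\Omega\supset S$ be a closed set invariant under these reflections. Assume that, for some $R>0$, every point at distance less than $R$ from $\Omega$ has a unique nearest point in $\Omega$. If $d(x_t,\Omega)<R$, this nearest point is fixed by the reflection about $x_t$, so it equals $x_t$. The continuous function $t\mapsto d(x_t,\Omega)$ thus takes no value in $(0,R)$. It vanishes at $0$, hence everywhere, and $\Omega$ contains points arbitrarily far from $S$.

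Consequently no rule $S\mapsto\Omega$ with the properties of Theorem 4.3 commutes with the isometries of $X$, whatever positive radius is required. This excludes in particular every sublevel set of a function obtained from the indicator function by inf- and sup-convolutions with radial kernels.

## 5. EXTENSION TO FUNCTIONS

We now apply Theorem 4.1, with constant $\delta$, between consecutive levels of a function. The gradient of $u$ is then $K/\delta^2$-Lipschitz on all of $X$. We also allow $A_0$ or $A_1$ to be empty. In that case one of the constants $0$ and $1$ serves as $u$.

THEOREM 5.1. — Palais-Smale values: *Let $X$ be an infinite dimensional real Hilbert space and let $f:X\to\mathbb R$ be uniformly continuous. Let $a,r>0$ be such that $\|x-y\|<r$ implies $|f(x)-f(y)|<a$. There is a $C^{1,1}$ function $g$ on $X$ such that*
$$|f-g|\le a,\qquad\operatorname{Lip}(Dg)\le\frac{8Ka}{r^2},\qquad\|Dg\|^2\ge\frac{2a}{Kr^2}\,d(g,a\mathbb Z).$$
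*In particular all Palais-Smale values of $g$ belong to $a\mathbb Z$. They are finite in number if $f$ is bounded.*

*Proof.* — For $k\in\mathbb Z$, the sets $\{f\le ka\}$ and $\{f\ge(k+1)a\}$ are at distance at least $r$. Let $u_k$ be given by Theorem 4.1 for these sets and $\delta=r/2$. Define
$$g=a(k+u_k)\quad\text{on }\{ka\le f\le(k+1)a\}.$$
These formulas agree where they overlap, and $|f-g|\le a$.

On the open set $\{|f-ka|<a\}$ one has $g=a(k-1+u_{k-1}+u_k)$. This gives the Lipschitz bound for $Dg$ locally, and hence on $X$.

Where $ka\le f<(k+1)a$, the function $u_{k-1}$ takes its maximal value, so $Dg=aDu_k$. There also $d(g,a\mathbb Z)=a\min(u_k,1-u_k)\le2a\,u_k(1-u_k)$. Theorem 4.1 c) gives the last inequality. ■

For functions with infinite values we start from $f_\lambda$. We use levels in geometric progression, so that the minimizers are preserved. Any proper function which is bounded below can be normalized as in the next statement.

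THEOREM 5.2. — Approximation from below: *Let $X$ be an infinite dimensional real Hilbert space and let $f:X\to[0,+\infty]$ satisfy $\inf f=0$. Let $\lambda>0$, $0<\omega\le1$, and $\Delta=\{0\}\cup\{(1+\omega)^k:k\in\mathbb Z\}$. There is a $C^{1,1}$ function $g=g_{\lambda,\omega}$ on $X$ such that:*

a) $(1+\omega)^{-2}f_\lambda\le g\le f_\lambda\le f$.

b) $\operatorname{Lip}(Dg)\le\dfrac{32K}{\lambda\omega}$ *and* $\|Dg\|^2\ge\dfrac8{K\lambda\omega}\,d(g,\Delta)$. *In particular all Palais-Smale values of $g$ belong to $\Delta$.*

c) *$\inf g=0$. If $f$ is lower semicontinuous, then $\operatorname{argmin}g=\operatorname{argmin}f$, and $g_{\lambda,\omega}\to f$ pointwise as $\lambda$ and $\omega$ tend to $0$.*

*Proof.* — The function $\sqrt{f_\lambda}$ is $(2\lambda)^{-1/2}$-Lipschitz, being an infimum of such functions. Put $a_k=(1+\omega)^k$. The sets $\{f_\lambda\le a_{k+1}\}$ and $\{f_\lambda\ge a_{k+2}\}$ are at distance at least
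$$\sqrt{2\lambda a_{k+1}}\,\big(\sqrt{1+\omega}-1\big)\ge2\delta_k,\qquad\text{where }\delta_k=\frac{\omega\sqrt{\lambda a_k}}4 .$$
Let $u_k$ be given by Theorem 4.1 for these sets and $\delta=\delta_k$. Define
$$g=a_k(1+\omega u_k)\quad\text{on }\{a_{k+1}\le f_\lambda\le a_{k+2}\},\qquad g=0\quad\text{on }Z=\{f_\lambda=0\}.$$
Then a) holds. Since $\omega a_k/\delta_k^2=16/(\lambda\omega)$, the proof of Theorem 5.1 gives the gradient inequality in b) outside $Z$. It also gives the Lipschitz bound locally outside $Z$.

By Proposition 1.1 d), $\|Du_k\|^2\le2K/\delta_k^2$. Hence $\|Dg\|^2\le32Kf_\lambda/\lambda$ outside $Z$. If $x\in Z$, then $0\le g(y)\le f_\lambda(y)\le\|y-x\|^2/(2\lambda)$, so $Dg(x)=0$. Thus $Dg$ is continuous on $X$ and vanishes on the closed set $Z$. The global Lipschitz bound follows by cutting any segment which meets $Z$ at its first and last points in $Z$. This proves b).

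By a), $\inf g=0$ and $\operatorname{argmin}g=Z$. One has $x\in Z$ exactly when there are points $p_n\to x$ with $f(p_n)\to0$. If $f$ is lower semicontinuous, this means that $f(x)=0$. In that case $f_\lambda$ also increases pointwise to $f$ as $\lambda$ decreases to $0$ ([1], Proposition 1.1), and a) gives the convergence of $g_{\lambda,\omega}$. ■

*Remark 5.3.* — a) The lower bounds in Theorems 5.1 and 5.2 are Łojasiewicz inequalities of exponent $1/2$. They hold on the whole space with a single constant, and no compactness is assumed.

b) Only the values of $f$ are approximated. The functions $g$ have plateaus, and we make no claim that $Dg$ approximates a derivative of $f$.

c) In Theorem 5.1 one cannot require $g$ to have a uniformly continuous second derivative. A. S. Nemirovskii and S. M. Semenov [12] showed that such functions do not approximate all uniformly continuous functions, even on the unit ball of $\ell_2$.

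## REFERENCES

[1] H. ATTOUCH and D. AZÉ, Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry-Lions method, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **10**, 1993, pp. 289-312.

[2] D. AZAGRA and M. CEPEDELLO BOISO, Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds, *Duke Math. J.*, Vol. **124**, 2004, pp. 47-66; see also arXiv:math/0112020.

[3] J. BENOIST, Approximation and regularization of arbitrary sets in finite dimensions, *Set-Valued Anal.*, Vol. **2**, 1994, pp. 95-115.

[4] Y. BENYAMINI and Y. STERNFELD, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, Vol. **88**, 1983, pp. 439-445.

[5] C. BESSAGA, Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere, *Bull. Acad. Polon. Sci.*, Vol. **14**, 1966, pp. 27-31.

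[6] J. CHEEGER and M. GROMOV, Chopping Riemannian manifolds, in *Differential Geometry*, Pitman Monogr. Surveys Pure Appl. Math., Vol. **52**, Longman, Harlow, 1991, pp. 85-94.

[7] F. H. CLARKE, R. J. STERN and P. R. WOLENSKI, Proximal smoothness and the lower-$C^2$ property, *J. Convex Anal.*, Vol. **2**, 1995, pp. 117-144.

[8] J. EELLS and J. McALPIN, An approximate Morse-Sard theorem, *J. Math. Mech.*, Vol. **17**, 1968, pp. 1055-1064.

[9] I. KUPKA, Counterexample to the Morse-Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.*, Vol. **16**, 1965, pp. 954-957.

[10] J.-M. LASRY and P.-L. LIONS, A remark on regularization in Hilbert spaces, *Israel J. Math.*, Vol. **55**, 1986, pp. 257-266.

[11] N. MOULIS, Approximation de fonctions différentiables sur certains espaces de Banach, *Ann. Inst. Fourier*, Vol. **21**, 1971, pp. 293-345.

[12] A. S. NEMIROVSKII and S. M. SEMENOV, On polynomial approximation of functions on Hilbert space, *Math. USSR-Sb.*, Vol. **21**, 1973, pp. 255-277.

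[13] C. NOUR, H. SAOUD and J. TAKCHE, Regularization via sets satisfying the interior sphere condition, *J. Convex Anal.*, Vol. **25**, No. 1, 2018.

[14] R. A. POLIQUIN, R. T. ROCKAFELLAR and L. THIBAULT, Local differentiability of distance functions, *Trans. Amer. Math. Soc.*, Vol. **352**, 2000, pp. 5231-5249.

[15] I. J. SCHOENBERG, Metric spaces and positive definite functions, *Trans. Amer. Math. Soc.*, Vol. **44**, 1938, pp. 522-536.

[16] Y. YOMDIN, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, Vol. **264**, 1983, pp. 495-515.
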